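# How Shallow Can a Subsequence Embedding Be? Two Layers Suffice for Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2025) explain hallucinations through associations between outputs and non-contiguous subsequences of the prompt. Their main theorem states that a decoder-only transformer can embed subsequences of length up to $\eta$ with $O(\log\eta)$ layers. We show that depth need not grow with $\eta$. With binary positional encodings and a start token, two softmax layers compute the embedding exactly, with every coefficient equal to one. For each fixed $\eta$, the number of heads and neurons is linear in the number of stored subsequences and polylogarithmic in the context length. One layer cannot achieve this. Four layers suffice with a residual dimension that is logarithmic for every dictionary. We also prove a depth–size tradeoff in which $O(r)$ layers reduce the exponent of the size from $\eta$ to $O(\eta^{1/r})$. As a consequence, we determine exactly which pattern lengths place subsequence containment in $\mathsf{AC}^0$.

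## 1 Introduction

A few scattered tokens in a prompt can decide what a language model says next, even when the rest of the prompt contradicts the answer. Sun et al. (2025) build an account of hallucination on this observation. Its architectural basis is their *subsequence embedding theorem*, which describes the feature at a position as a positive combination of vectors, one for each stored subsequence ending there. Their construction joins two halves of a subsequence in each layer, so length $\eta$ costs $O(\log\eta)$ layers.

There are good reasons to expect depth to grow with length. The search for each letter starts where the previous letter was found, which resembles multi-hop retrieval. For multi-hop retrieval, logarithmic depth is conditionally optimal (Sanford et al., 2024). Moreover, fixed-precision transformers that must handle all input lengths obey a strict depth hierarchy, and subsequence tests witness it (Yang et al., 2025).

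This leaves a basic question: *does a longer trigger require a deeper model, if the size may grow only polylogarithmically with the context?* We show that it does not. The highest binary digits in which consecutive matched positions differ carry enough information to locate all the matches in parallel.

The paper contributes the following results.

- **Optimal depth.** Two layers embed subsequences of every length exactly (Theorem 2.2(a)). One layer needs size nearly linear in the context length (Proposition 4.1).
- **Logarithmic dimension.** Four layers embed every dictionary with only logarithmically many additional coordinates. No sparsity assumption is needed (Theorem 2.2(b)).
- **A depth–size tradeoff.** Additional layers shrink the exponent rapidly (Theorem 2.3). For large dictionaries whose words overlap little, this improves both the depth and the feed-forward width claimed by Sun et al. (Corollary 2.4).
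- **A circuit threshold.** Subsequence containment is in $\mathsf{AC}^0$ exactly for patterns of polylogarithmic length (Corollary 4.4).

## 2 Foundation of Shallow Subsequence Embedding

This section takes up three questions. a) What must an embedding compute (Section 2.1)? b) How few layers can compute it (Section 2.2)? c) What do further layers buy (Section 2.3)?

**Setting.** The input is $\mathbf s=[x_0,\dots,x_{n-1}]\in\mathcal V^n$, with $n\ge4$. Put $\lambda=\lceil\log_2 n\rceil$. The initial feature $\phi_t\in\mathbb R^d$ is a token embedding plus a positional encoding. In our constructions the positional encoding is just the binary expansion of $t$. A start token with the zero vector occupies position $-1$.

We use the layer of Sun et al., with $H$ heads and $d_f$ hidden neurons:

$$
\mathrm{head}_i(t)=\sum_{y=-1}^{t}\operatorname{softmax}_y\!\big(\phi_y^\top W^{i}_{KQ}\phi_t\big)\,W^i_{OV}\phi_y,
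$$

$$
\phi_t\leftarrow\phi_t+W_2\operatorname{ReLU}\big(W_1[\mathrm{head}_1(t);\dots;\mathrm{head}_H(t)]-\mathbf b\big).
$$

The weights may depend on $n$.

### 2.1 Basics of Subsequence Embeddings

Write $p\sqsubseteq\mathbf s$ if the word $p$ is a subsequence of $\mathbf s$. Let $\mathrm{Sub}(\mathbf s,t)$ be the set of subsequences of $[x_0,\dots,x_t]$ whose last letter is $x_t$. A *dictionary* $\mathcal S$ is a set of $N\ge1$ words with lengths between $2$ and $\eta$. A map $\varphi:\mathcal V\cup\mathcal S\to\mathbb R^{d_0}$ assigns vectors to tokens and words. We pad these vectors with zeros to dimension $d$.

**Definition 2.1 (Embedding).** A network *embeds* $\mathcal S$ if, for every input and position, its final feature is

$$
\phi_t=\varphi(x_t)+\sum_{p\in\mathcal S\cap\mathrm{Sub}(\mathbf s,t)}\varphi(p).\tag{1}
$$

It *weakly embeds* $\mathcal S$ if (1) holds with arbitrary positive, input-dependent coefficients, for some unit vectors $\varphi(\cdot)$ whose pairwise inner products are below $1/2$ in absolute value.

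Our constructions work for every $\varphi$. In particular, they work for unit vectors with pairwise inner products below $\epsilon$ in absolute value, which exist for $d_0=O(\epsilon^{-2}\log(|\mathcal V|+N))$.

Sun et al. (Theorem 2.4 and Appendix A.3) claim a weak embedding with

$$
L=O(\log\eta),\qquad d_f=O(N\eta),\qquad d=O\big(\epsilon^{-2}\ln(\epsilon(|\mathcal V|+N\eta))\big).
$$

Their statement does not bound $H$, and their proof uses two heads.

Some positional information must be added to their model. Take $\mathcal S=\{aa\}$ and an input beginning with $aa$. Without a start token or a positional encoding, the first two positions have equal features in every layer. Yet only the second may contain $\varphi(aa)$. Section 4 shows that, at polylogarithmic precision, two heads are not enough even after this repair.

### 2.2 Subsequences of Every Length in Two Layers

Let $\mathrm{Pre}(b)$ be the set of tokens that precede an occurrence of $b$, not necessarily immediately, in some dictionary word. Put $\kappa=\max_b|\mathrm{Pre}(b)|$. Let $\Delta$ be the largest number of dictionary words containing any one token. Then $\kappa\le\min(|\mathcal V|,\eta\Delta)$.

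**Theorem 2.2 (Subsequence Embedding in Constant Depth).** Let $\mathcal S$ and $\varphi$ be arbitrary, and put $M=2N\lambda^{\eta-1}$.

**(a)** A two-layer network embeds $\mathcal S$ with

$$
d=d_0+O(\kappa\lambda+\log(N\eta)),\qquad d_f=O(M),\qquad H=O(M).
$$

**(b)** A four-layer network embeds $\mathcal S$ with

$$
d=d_0+O(\log(nN\eta)),\qquad d_f=O(M),\qquad H=O\big(2^\eta M\min(n,M)\big).
$$

All implied constants are absolute.

Equation (1) holds exactly, with ordinary softmax and finite weights, however many words are active at once.

> **Takeaway.** The length of a trigger need not determine the depth of the model. It can be paid for in size instead, at a cost polylogarithmic in the context length.

### 2.3 Depth–Size Analysis

The exponent $\eta-1$ in Theorem 2.2 is costly for long words. A few more layers reduce it.

**Theorem 2.3 (Depth–Size Tradeoff).** Let $\mathcal S$ and $\varphi$ be arbitrary, and let $1\le r\le\lceil\log_2\eta\rceil$ be an integer. A network with $8r+8$ layers embeds $\mathcal S$ with

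$$
d\le d_0+\Delta(\eta\lambda)^{O(1)}\log(2N),\qquad d_f\le 2N+W,\qquad H\le W,
$$

where $W=\Delta(\eta\lambda)^{O(\eta^{1/r})}\log(2N)$. All implied constants are absolute.

**Corollary 2.4.** Fix $c>0$ and suppose that $\eta,\Delta,\lambda\le(\log N)^c$. Then $O(1+c)$ layers embed $\mathcal S$ with $d_f=(2+o(1))N$ and $H=N^{o(1)}$. If also $\epsilon^{-2}\ge\Delta(\eta\lambda)^C$ for a suitable absolute constant $C$, then $d=O(\epsilon^{-2}\log(|\mathcal V|+N))$ suffices.

This follows by taking $r=\min(\lceil2c\rceil,\lceil\log_2\eta\rceil)$, which gives $\eta^{1/r}\le\max(2,\sqrt{\log N})$.

| Result | Layers | $d-d_0$ | $d_f$ | $H$ |
|---|---|---|---|---|
| Sun et al., as claimed | $O(\log\eta)$ | $0$ | $O(N\eta)$ | $2$ in the proof |
| Theorem 2.2(a) | $2$ | $O(\kappa\lambda+\log(N\eta))$ | $O(N\lambda^{\eta-1})$ | $O(N\lambda^{\eta-1})$ |
| Theorem 2.2(b) | $4$ | $O(\log(nN\eta))$ | $O(N\lambda^{\eta-1})$ | $N^2\lambda^{O(\eta)}$ |
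| Corollary 2.4 | $O(1+c)$ | $\operatorname{polylog}N$ | $(2+o(1))N$ | $N^{o(1)}$ |

> **Takeaway.** For large dictionaries with little overlap, constant depth and about two neurons per word suffice.

## 3 Trace the Greedy Occurrence

**Goal.** The *greedy occurrence* of $p=p_1\cdots p_m$ matches each letter as early as possible, at positions $c_1<c_2<\cdots$. We want to find it without following these positions one at a time.

**Levels instead of positions.** Let $h_j$ be the highest bit in which $c_j$ and $c_{j+1}$ differ. There are at most $\lambda^{m-1}$ sequences of levels, so a network can try them all.

Given $h_j$, the interval in which to search for $p_{j+1}$ depends only on the bits of $c_j$ from $h_j$ upward. Steps of lower level do not change those bits. We can therefore skip back to the latest step of higher level. Repeating this leaves a chain of *nested* dyadic intervals, and a position inside the smallest one can check the whole chain from its own prefix.

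For example, the positions $2,5,6,12$ have levels $2,1,3$. The last level exceeds the other two. So the search interval $[8,16)$ for the fourth letter is already determined by that level and the position of the first letter.

**Algorithm 1: Two-Layer Tracing.**

1. In the first layer, each position records which relevant letters occur in each dyadic piece of its prefix.
2. In the second layer, one head for each word and each partial sequence of levels looks for a position that passes the chain check and carries the next letter.
3. The feed-forward block selects the true sequence of levels, if there is one, and adds $\varphi(p)$.

Theorem 2.2(b) uses the same checks to mark at most $M$ positions that contain all greedy occurrences. Theorem 2.3 applies them repeatedly, with factors of $p$ in place of letters.

## 4 Lower Bounds and Analysis

The proofs for this section are in Appendix A.5.

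**Two layers are optimal.**

**Proposition 4.1.** Let $\mathcal S$ consist of one word with four distinct letters. Every one-layer network that weakly embeds $\mathcal S$ satisfies $Hd\log(nHd_f)=\Omega(n)$. This holds for all real weights and positional encodings.

**Two heads cannot serve every dictionary.** The following is a consequence of the theorem of Chen, Peng and Wu (2024), in their finite-precision model.

**Proposition 4.2.** For each fixed $L\ge2$ there are $c>0$ and infinitely many dictionaries, with $\eta=L+2$ and $n,|\mathcal V|\le N^{O(1)}$, for which the following holds. Every weak embedding by at most $L$ layers with $\beta$-bit precision has $Hd\beta\ge N^c$.

For large $L$ we have $O(\log\eta)\le L$. Hence logarithmic depth, logarithmic dimension and two heads are incompatible at polylogarithmic precision.

**Long words are hard at constant depth.**

**Proposition 4.3.** For every De Morgan formula with $m$ leaves there are a word $p$ of length $O(m^2)$ and an input of length $n=O(m^3)$ such that $p\in\mathrm{Sub}(\mathbf s,n-1)$ exactly when the formula is true. Each input token depends on at most one variable.

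Constant-depth, log-precision transformers can be simulated by constant-depth threshold circuits (Merrill and Sabharwal, 2023). By Proposition 4.3, networks with such a polynomial-size simulation cannot embed words of all lengths unless nonuniform $\mathsf{TC}^0=\mathsf{NC}^1$.

**The threshold for Boolean circuits.** Here the method gives a tight, unconditional answer.

**Corollary 4.4.** Let $2\le\eta(n)\le n/2$. Deciding whether a given binary word of length $\eta(n)$ is a subsequence of a given binary text of length $n$ is in nonuniform $\mathsf{AC}^0$ if and only if $\eta(n)\le(\log n)^{O(1)}$.

## 5 Summary of Related Work

**Depth of transformers.** The closest work is Sun et al. (2025), from which we take the problem and the layer definition. Sanford et al. (2024) solve $k$-hop retrieval in $O(\log k)$ layers by pointer doubling. The general automaton simulations of Liu et al. (2023) have depth that grows with $n$ or with the number of states, which is $\eta+1$ for one word. Yang et al. (2025) recognize $k$-piecewise testable languages in depth $k$ and prove a strict hierarchy. Their lower bound concerns one fixed-precision network for all input lengths, so it does not conflict with Theorem 2.2.

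**Dyadic levels and circuits.** Highest differing bits are a classical tool, central to the stepping-up lemma (Erdős, Hajnal and Rado, 1965). Ben-Eliezer et al. (2019) use profiles of such bits in property testing of monotone patterns. Our contribution is to use them to make greedy positions locally checkable. DiCicco and Reichman (2021) observe that long patterns encode majority, which gives the negative half of Corollary 4.4. The positive half extends the classical circuits for polylogarithmic thresholds (Fagin et al., 1985) from the word $1^\eta$ to all words.

**Lower bounds and gadgets.** Proposition 4.1 applies the split-VC method of Kozachinskiy et al. (2025). Proposition 4.3 adapts the simulation of formulas by order-preserving branching programs (Barrington et al., 1998; Doron et al., 2021). Using a start token as a default attention target, and building a threshold from two ReLUs, are standard devices.

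## 6 Conclusion

At size polylogarithmic in the context length, the worst-case depth of subsequence embedding is exactly two for every fixed $\eta\ge4$. Four layers also keep the residual dimension logarithmic for every dictionary.

The price is a larger number of heads and, in Theorem 2.2, a wider feed-forward block. We do not know whether these sizes are optimal, or whether their dependence on $n$ can be removed. The results concern what transformers can represent, and we make no claim about what training finds.

## A Theoretical Details

### A.1 Notations

A text is indexed by $[0,2^\lambda)$ and may contain blanks, which match no letter. We write $\mathbf s_I$ for its restriction to an interval $I$. A *factor* of a word is a contiguous part of it.

Bits are numbered from $0$. For $u\ne v$, let $\mathrm{sp}(u,v)$ be the highest bit in which they differ. The *block* $D_\ell(y)$ of level $\ell$ consists of the $2^\ell$ positions that agree with $y$ in all bits $\ge\ell$. Define

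$$
B_\ell(y)=\{u<y:\mathrm{sp}(u,y)=\ell\},\qquad A_\ell(y)=\{v>y:\mathrm{sp}(y,v)=\ell\}.
$$

We use two elementary facts.

- **(F1)** One of $A_\ell(y)$ and $B_\ell(y)$ is the block $D_{\ell+1}(y)\setminus D_\ell(y)$, and the other is empty. The empty one is $A_\ell(y)$ exactly when bit $\ell$ of $y$ is $1$. Both sets depend only on the bits of $y$ from $\ell$ upward.
- **(F2)** From left to right, $D_\ell(y)$ is partitioned by $B_{\ell-1}(y),\dots,B_0(y),\{y\},A_0(y),\dots,A_{\ell-1}(y)$.

For a nonempty word $u\sqsubseteq\mathbf s_I$, let $\mathrm{end}(u,I)$ be the last position of its greedy occurrence in $I$. Equivalently, it is the least $v$ with $u\sqsubseteq\mathbf s_{I\cap[0,v]}$. If $u\not\sqsubseteq\mathbf s_I$, it is undefined, and any condition involving it is false.

### A.2 Local Analysis of the Greedy Occurrence

Fix a block $J$ of level $h_0$, nonempty words $u_1,u_2,\dots$, and levels $h_1,h_2,\ldots\in[0,h_0)$. For $j\ge1$, let $\pi(j)$ be the largest $i<j$ with $h_i\ge h_j$. Put $R_0=J$ and, with $i=\pi(j)$,

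$$
R_j=\begin{cases}A_{h_j}\big(\mathrm{end}(u_{i+1},R_i)\big)&\text{if }h_j<h_i\text{ and this end is defined},\\ \varnothing&\text{otherwise.}\end{cases}
$$

The set $R_j$ depends only on the text, on $J$, and on $u_1,h_1,\dots,u_j,h_j$.

**Lemma A.1 (Tracing).** Let $j\ge1$ and $i=\pi(j)$.

1. We have $y\in R_j$ if and only if $h_j<h_i$, $y\in R_i$, and $\mathrm{end}(u_{i+1},D_{h_i}(y))\in B_{h_j}(y)$.
2. Let $c_1<\dots<c_j$ lie in $J$. Suppose that $\mathrm{sp}(c_a,c_{a+1})=h_a$ for $1\le a<j$, and that $c_{a+1}=\mathrm{end}(u_{a+1},D_{h_a}(c_{a+1}))$ for $0\le a<j$. Then $R_j=A_{h_j}(c_j)$.

*Proof.* By (F1) and induction, each $R_j$ is empty or is a block of level $h_j$ inside $R_{\pi(j)}$. Hence $y\in R_i$ implies $R_i=D_{h_i}(y)$. Part 1 follows because $y\in A_\ell(c)$ is equivalent to $c\in B_\ell(y)$.

We prove part 2 by induction on $j$. First, $R_i=D_{h_i}(c_{i+1})$. This is immediate for $i=0$. For $i\ge1$, the induction hypothesis gives $R_i=A_{h_i}(c_i)$, and this block contains $c_{i+1}$. Therefore $\mathrm{end}(u_{i+1},R_i)=c_{i+1}$.

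The levels $h_{i+1},\dots,h_{j-1}$ are all less than $h_j$. So $c_{i+1}$ and $c_j$ agree in all bits $\ge h_j$, and (F1) gives

$$
A_{h_j}(c_{i+1})=A_{h_j}(c_j).
$$

If $h_j<h_i$, the left side is $R_j$. If $h_j=h_i$, then $i\ge1$ and bit $h_j$ of $c_{i+1}$ is $1$. In that case both sides are empty, as is $R_j$. ∎

We now specialize to letters. Take $h_0=\lambda$, $J=[0,2^\lambda)$ and $u_i=p_i$. For $h=(h_1,\dots,h_j)\in[0,\lambda)^j$ with $0\le j<|p|$, write $R_{p,h}$ for $R_j$. Define

$$
Q_{p,h}=\mathbf 1\{p_{j+1}\text{ occurs in }R_{p,h}\}.
$$

Since $\lambda\ge2$, a dictionary has at most $M=2N\lambda^{\eta-1}$ such pairs $(p,h)$.

**Lemma A.2.** Let $m=|p|$.

1. The condition $y\in R_{p,h}$ is either identically false or a conjunction determined by $(p,h)$. The conjunction has one literal for each $\ell\in[h_j,\lambda)$. That literal asserts or denies that a specified letter among $p_1,\dots,p_j$ occurs in $B_\ell(y)$. At most $j$ literals are positive.
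2. The following identity holds, and at most one of its summands is nonzero:

$$
\mathbf 1\{p\sqsubseteq\mathbf s\}=\sum_{h\in[0,\lambda)^{m-1}}Q_{p,()}\prod_{j=1}^{m-1}\Big(Q_{p,(h_1,\dots,h_j)}\prod_{\ell<h_j}\big(1-Q_{p,(h_1,\dots,h_{j-1},\ell)}\big)\Big).\tag{2}
$$

3. Each greedy position $c_{j+1}$ is the first occurrence of $p_{j+1}$ in $R_{p,h}$, for some $h$ of length $j$.

*Proof.* For part 1, unfold Lemma A.1(1) along the chain $j,\pi(j),\pi(\pi(j)),\dots,0$. A link between equal levels makes the condition false. Otherwise, by (F2), the link from $a$ to $i=\pi(a)$ says that $p_{i+1}$ occurs in $B_{h_a}(y)$ and in no $B_\ell(y)$ with $h_a<\ell<h_i$. The ranges $[h_a,h_i)$ partition $[h_j,\lambda)$, and there are at most $j$ links.

For parts 2 and 3, let $c_1<c_2<\cdots$ be the greedy positions, as far as they exist. The factor $Q_{p,()}$ is $1$ exactly when $c_1$ exists.

Suppose that $c_1,\dots,c_j$ exist and have levels $h_1,\dots,h_{j-1}$, where $j<m$. For $1\le a<j$, the block $D_{h_a}(c_{a+1})$ lies after $c_a$. So $c_{a+1}$ is the first $p_{a+1}$ in that block, and the same holds for $a=0$. Lemma A.1(2) now gives

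$$
R_{p,(h_1,\dots,h_{j-1},\ell)}=A_\ell(c_j)\qquad\text{for every }\ell.
$$

By (F2), these sets list the positions after $c_j$ in order. Thus the $j$-th bracket of (2) is $1$ exactly when $c_{j+1}$ exists and $h_j=\mathrm{sp}(c_j,c_{j+1})$. In that case $c_{j+1}$ is the first $p_{j+1}$ in $A_{h_j}(c_j)$. Induction on $j$ proves both parts. ∎

### A.3 Decoder-only Transformers as Exact Embedders

The first $d_0$ coordinates hold $\varphi(x_t)$ and are unchanged until the last layer. The other coordinates form an integer *work vector* $z_t$.

Number the $\sigma\le N\eta$ tokens that appear in the dictionary by $\mathrm{id}(x)\in\{1,\dots,\sigma\}$, and give all other tokens the number $0$. Initially $z_t$ contains a constant $1$, the bits of $t$, the bits of $\mathrm{id}(x_t)$, and zeros.

A *probe* at a position $t\ge0$ is one of the following:

- a *test* $\mathbf 1\{\exists y\in[0,t]:z_y^\top Az_t\ge1\}$, where $A$ is an integer matrix;
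- a *sum* $\sum_{y=0}^t z_{y,i}$ of one work coordinate.

A *gate* is $\mathbf 1\{g\ge1\}$, where $g$ is an integer affine combination of probes.

**Lemma A.3 (One Layer).** Given $P$ probes, gates $G_1,\dots,G_F$ and vectors $v_1,\dots,v_F$, a layer with $P+1$ heads and $2F$ neurons adds exactly $\sum_fG_fv_f$ at every position $t\ge0$. It leaves the start token at zero.

*Proof.* For a test, use the score $\gamma(2z_y^\top Az_t-1)$ and let the value be the constant coordinate. The term $1$ in the score is the product of the two constant coordinates, so the start token has score $0$ and value $0$. The output lies in $[1-e^{-\gamma},1]$ if the test holds, and in $[0,ne^{-\gamma}]$ otherwise.

For a sum, use the score $-\gamma$ at all $y\ge0$ and the value $e^\gamma z_{y,i}$. The output is the desired sum divided by $1+(t+1)e^{-\gamma}$.

Supply the constant terms of the gates through one additional, always-true test. There are finitely many inputs. So for a large finite $\gamma$, each computed combination $\tilde g$ is within $1/4$ of the integer $g$. Then

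$$
\operatorname{ReLU}(2\tilde g-\tfrac12)-\operatorname{ReLU}(2\tilde g-\tfrac32)=\mathbf 1\{g\ge1\}.
$$

At the start token every head outputs zero, and so does every neuron. ∎

We use the following consequences without further comment.

- **Tests.** A test can check a linear inequality in $z_t$ alone. It can also ask for a position $y$ at which several nonnegative integer bilinear forms $V_i$ all vanish, by using $1-\sum_iV_i$. This covers literals, and equalities between bits of $z_y$ and bits of $z_t$. In particular, "$a$ occurs in $B_\ell(t)$" is one test.
- **Gates.** A conjunction of $0/1$-valued integer affine combinations of probes is one gate.
- **Disjunctions.** A formula in disjunctive normal form (DNF) takes two layers. The first writes the number of true terms into a counter, and the second checks whether the counter is positive.
- **Erasure.** The last layer can cancel the work vector. A bit takes one test and one gate. A counter in $[0,U]$ takes $U$ of each. A linear combination of conjunctions of stored bits is recomputed and subtracted.

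**Proof of Theorem 2.2(a).**

*Layer 1.* Order each set $\mathrm{Pre}(b)$. For $i\le\kappa$ and $\ell<\lambda$, register $(i,\ell)$ at position $t$ records whether the $i$-th token of $\mathrm{Pre}(x_t)$ occurs in $B_\ell(t)$.

The required tests are "$x_t=b$" and "$a$ occurs in $B_\ell(t)$", and there are $\sigma(\lambda+1)$ of them. We use one gate for each triple $(a,b,\ell)$ with $a\in\mathrm{Pre}(b)$, so at most $N\eta^2\lambda$ gates. Both counts are $O(M)$, because $\eta^2=O(2^{\eta-2})$ and $\lambda\ge2$.

*Layer 2.* At position $t$, apply Lemma A.2 to $\mathbf s_{[0,t]}$ padded with blanks. Then $Q_{p,h}$ asks for a position $y\le t$ with $x_y=p_{j+1}$ and $y\in R_{p,h}$.

The letters $p_1,\dots,p_j$ belong to $\mathrm{Pre}(p_{j+1})$. By Lemma A.2(1), the condition on $y$ is therefore a fixed conjunction of bits of $z_y$, or is false. So each $Q_{p,h}$ is one test.

For each $p$ and each summand of (2), use one gate for the conjunction of that summand with "$x_t$ is the last letter of $p$". Give this gate the vector $\varphi(p)$. By Lemma A.2(2), the layer adds exactly the sum in (1). It also erases the $O(\kappa\lambda+\log(N\eta))$ work bits. It uses $O(M)$ tests and gates. ∎

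**Proof of Theorem 2.2(b).**

*Layer 1: mark positions.* Use the same tests as in the first layer above. For each pair $(p,h)$, one gate checks whether $t$ is the first occurrence of $p_{j+1}$ in $R_{p,h}$. This is the conjunction of Lemma A.2(1), together with $x_t=p_{j+1}$ and the absence of $p_{j+1}$ from $B_\ell(t)$ for all $\ell<h_j$.

Store only the number $k_t$ of gates that hold. Each gate holds at one position at most, so $\sum_tk_t\le M$. Call $t$ *marked* if $k_t\ge1$. By Lemma A.2(3), every greedy position of every dictionary word is marked.

*Layer 2: assign addresses.* If $n\le M$, put $\rho_t=t$. Otherwise put $\rho_t=\max(0,k_0+\dots+k_t-1)$. In both cases $\rho$ is strictly increasing on the marked positions and takes values in $[0,\min(n,M))$.

Store the mark $\mu_t=\mathbf 1\{k_t\ge1\}$ and the $\lambda$ bits of $\rho_t$. In the second case, these bits are linear combinations of the $M$ gates $\mathbf 1\{k_0+\dots+k_t\ge v\}$ with $1\le v\le M$.

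Let $\hat{\mathbf s}^{(t)}$ be the text with $x_y$ at address $\rho_y$ for each marked $y\le t$, and blanks elsewhere. It keeps all greedy occurrences that end by $t$. So for $p\in\mathcal S$,

$$
p\sqsubseteq\mathbf s_{[0,t]}\iff p\sqsubseteq\hat{\mathbf s}^{(t)}.
$$

*Layer 3: form products.* For $e\in\{0,1,2\}$ and $\ell<\lambda$, store

$$
\mu_t\,\mathrm{id}(x_t)^e\qquad\text{and}\qquad\mu_t\,\mathrm{bit}_\ell(\rho_t)\,\mathrm{id}(x_t)^e,\tag{3}
$$

with the convention $0^0=1$. These are linear combinations of conjunctions of at most four stored bits. They take $O(\lambda\log^2(\sigma+1))=O(M)$ gates.

*Layer 4: evaluate (2) on $\hat{\mathbf s}^{(t)}$.* We first show that one test can check several absences at once.

**Claim.** Fix an address $v$ and a level $\nu$. Assign one dictionary letter to each of some of the disjoint intervals $D_\nu(v)$ and $B_\ell(v)$, $\nu\le\ell<\lambda$. The statement "some assigned letter occurs in its interval of $\hat{\mathbf s}^{(t)}$" is one test.

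To prove the claim, give each nonempty interval with assigned letter $a$ the polynomial $g(x)=1-2(x-\mathrm{id}(a))^2$. Give every other interval the polynomial $g=-1$. Write $g_*$ for the polynomial of $D_\nu(v)$ and $g_\ell$ for that of $B_\ell(v)$. On $\{0,\dots,\sigma\}$ these polynomials take integer values with $1\le|g|\le2\sigma^2$.

Put $\Lambda=2\sigma^2+1$ and consider

$$
\mu_y\Big(g_*(\mathrm{id}(x_y))+\sum_{\ell=\nu}^{\lambda-1}\Lambda^{\ell+1}\,\mathbf 1\{\mathrm{bit}_\ell(\rho_y)\ne\mathrm{bit}_\ell(v)\}\,g_\ell(\mathrm{id}(x_y))\Big).
$$

Since $v$ is fixed, this is an integer linear form in the registers (3) of $y$. For marked $y$, its highest nonzero term determines its sign, because $2\sigma^2(1+\Lambda+\dots+\Lambda^\ell)<\Lambda^{\ell+1}$.

That term is $g_*$ if $\rho_y\in D_\nu(v)$. Otherwise it is the term with $\ell=\mathrm{sp}(\rho_y,v)$, and by (F1) either $\rho_y\in B_\ell(v)$ or $B_\ell(v)$ is empty. So the form is positive exactly when $y$ is marked and carries the letter assigned to an interval containing $\rho_y$. This proves the claim.

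Each $R_{p,h}$ is empty or a single block. Therefore

$$
Q_{p,h}=\sum_v\mathbf 1\{v\in R_{p,h}\}\,\mathbf 1\{p_{j+1}\text{ occurs in }D_{h_j}(v)\},
$$

where $v$ ranges over the multiples of $2^{h_j}$ in $[0,\min(n,M))$.

By Lemma A.2(1), each summand is zero or a product of presence and absence conditions. There is one condition for each interval of the claim, and at most $\eta$ of them are presence conditions. Replace each presence by one minus the corresponding absence, and expand. The result is a signed sum of at most $2^\eta$ products of absences. By the claim, each product is one minus a test.

Hence all the $Q_{p,h}$ are integer affine combinations of at most $2^\eta M\min(n,M)$ tests in total. The gates from the second layer of part (a) now add the sum in (1). Erasure takes $O(M)$ further tests and gates. The work vector has $O(\lambda+\log(\sigma+1))$ coordinates. ∎

### A.4 The Depth–Size Tradeoff

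Put $b=\lceil\eta^{1/r}\rceil$ and $T=2r+1$. We first give a procedure that may look in both directions within a block. We then make it causal.

**Lemma A.4 (Merging).** Let $I_1,\dots,I_m$ be consecutive, possibly empty, intervals. Call a union of consecutive $I_a$ a *window*. Let $q$ range over the factors of a word of length $\eta$. Suppose that the bits $\mathbf 1\{q\sqsubseteq\mathbf s_I\}$ are given

- for all windows $I$, when $|q|\le k$;
- for all single intervals $I=I_a$, when $|q|\le bk$.

Then the bit for any window and any $|q|\le bk$ is a DNF in the given bits, with $(2m\eta)^{O(b)}$ terms.

*Proof.* Take an occurrence of $q$ in the window. Single out the intervals containing its letters numbered $k,2k,\dots$. There are at most $b$ of them. Each remaining run of intervals contains fewer than $k$ letters of the occurrence.

So $q$ occurs exactly when $q$ and the window can be cut into at most $2b+1$ corresponding parts, each certified by a given bit. Empty parts of $q$ need no certificate. Take the disjunction over all such cuts. ∎

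Fix a block $K$ of level $\nu$ and a word $p$. Pad $p$ to length $\eta$ with a letter that never occurs, and name its factors by pairs of indices. Fix a set of *workers* in $K$ that includes every position whose token occurs in $p$. Worker $y$ starts with the *role bits* $\mathbf 1\{x_y=p_i\}$ for $i\le\eta$.

The *atoms* of $y$ are the $2\nu+1$ intervals into which (F2) partitions $K$. The *$k$-table* of $y$ lists $\mathbf 1\{q\sqsubseteq\mathbf s_I\}$ for all windows $I$ of these atoms and all factors $q$ with $|q|\le k$.

In one *round*, every worker asks queries of the form "does this atom of mine contain a worker whose bits satisfy this conjunction?" It then computes new bits by DNFs in the answers and its own bits.

**Lemma A.5 (Block Procedure).** In $T$ rounds, every worker obtains its $\eta$-table. Each round uses $O(\eta^2\lambda^2)$ new bits and $(\eta\lambda)^{O(b)}$ queries and terms per worker. The procedure depends on $p$ only through the role bits.

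*Proof.* One round gives the $1$-tables. We show that two rounds turn $k$-tables into $bk$-tables. This suffices because $b^r\ge\eta$. The second of the two rounds is Lemma A.4. The first must decide $q\sqsubseteq\mathbf s_J$ for each atom $J$ and each factor with $k<|q|\le bk$.

An empty atom answers every query negatively, as required. So let $J$ be a block, of level $h_0$. Split $q=q_1\cdots q_m$ with $m\le b$ and $1\le|q_j|\le k$. Put $c_j=\mathrm{end}(q_1\cdots q_j,J)$ whenever it is defined.

Set $u_1=q_1$. If $c_{j+1}$ exists, the *true values* at step $j$ are

- $h_j=\mathrm{sp}(c_j,c_{j+1})$;
- $u_{j+1}$, the nonempty suffix of $q_{j+1}$ that the greedy occurrence places in $A_{h_j}(c_j)$.

The greedy search enters this block with exactly $u_{j+1}$ left to match. Hence

$$
c_{j+1}=\mathrm{end}\big(u_{j+1},D_{h_j}(c_{j+1})\big).\tag{4}
$$

Enumerate all guesses $(h_1,u_2,\dots,h_{m-1},u_m)$, where $h_j<h_0$ and $u_{j+1}$ is a nonempty suffix of $q_{j+1}$. There are at most $(\eta\lambda)^{b-1}$ guesses. Each defines sets $R_j$ as in Appendix A.2.

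For each guess and each $j\le m$, query $j$ asks for a worker $y\in J$ satisfying two conditions.

- **(i)** $y\in R_{j-1}$ and $y=\mathrm{end}(u_j,D_{h_{j-1}}(y))$.
- **(ii)** If $j<m$, write $q_{j+1}=vu_{j+1}$. Then $v$ is the longest prefix of $q_{j+1}$ that occurs in $\bigcup_{\ell<h_j}A_\ell(y)$, and $u_{j+1}$ occurs in $A_{h_j}(y)$.

Both conditions are conjunctions in the $k$-table of $y$. This is immediate for (ii). For (i), unfold Lemma A.1(1). Each resulting condition has the form $\mathrm{end}(u,D_\ell(y))\in X$, where $X$ is an atom of $y$ and $|u|\le k$. It says that $u$ occurs in the window from the start of $D_\ell(y)$ through $X$, but not in that window with $X$ removed.

It remains to check correctness. For $j=1$, condition (i) holds exactly at $c_1$, if $c_1$ exists. Now let $j>1$, and suppose that $c_j$ exists and the guess is true through $u_j$. By (4) and Lemma A.1(2), $R_{j-1}=A_{h_{j-1}}(c_{j-1})$. By (4) again, condition (i) holds exactly at $c_j$.

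The position $c_j$ is a worker. At $y=c_j$, condition (ii) says that $c_{j+1}$ exists and that $(h_j,u_{j+1})$ are the true values. By induction, all $m$ queries succeed exactly when $q\sqsubseteq\mathbf s_J$ and the guess is true. The disjunction over guesses is the required DNF. ∎

**Proof of Theorem 2.3.**

*a) Sharing heads between words.* Each word shares a token with at most $\eta(\Delta-1)$ other words. Color the dictionary with at most $\eta\Delta$ colors so that words of one color have disjoint sets of tokens.

For each color, the token embedding stores a *label* and role bits. The label is the binary index, in $\{1,\dots,N\}$, of the word of that color containing the token. It is $0$ if there is no such word. The role bits refer to that word.

The workers for $p$ are the positions labeled $p$. Each query will require equal labels at its two ends, so one set of heads serves all words of a color. We describe one color below and run the colors in parallel.

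*b) Addressing earlier blocks.* Put $\beta_\nu(t)=\lfloor t/2^\nu\rfloor$, which is linear in the bits of $t$. The first layer stores $\beta_\nu(t)^2$ for all $\nu<\lambda$. Then $(\beta_\nu(y)-\beta_\nu(t)+a)^2$ is a nonnegative bilinear form for each fixed integer $a$. So a test can require $y$ to lie in the level-$\nu$ block that is $a$ places before $D_\nu(t)$.

*c) Causal simulation.* For every $\nu<\lambda$ in parallel, run Lemma A.5 on the blocks of level $\nu$. The *record* of a position consists of its label and all its bits. We store the record of $y$ after round $i$ at position $y+i2^\nu$, in fresh registers, whenever that position exists. This shift preserves the low $\nu$ bits, which determine the atoms within a block.

To simulate round $i$, position $t$ first copies the round-$(i-1)$ record from position $t-2^\nu$. This takes one layer. If $t-i2^\nu<0$, the copied label is $0$, and no worker ever uses the record.

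Otherwise, all the round-$(i-1)$ records that its queries need lie in the block immediately before $D_\nu(t)$. Each query is therefore a test. Two more layers evaluate the queries and the DNFs. The whole simulation takes $3T$ layers.

*d) Covering the prefix.* For $0\le\nu\le\lambda$, put $e_\nu=2^\nu(\beta_\nu(t)-T)$. Then $e_\lambda<0$ and $e_0=t-T$. For $\nu<\lambda$, the interval $[e_{\nu+1},e_\nu)$ consists of the level-$\nu$ blocks with indices

$$
\beta_\nu(t)-T-a,\qquad 1\le a\le T+\mathrm{bit}_\nu(t).
$$

The final records of such a block are stored in the block with index $\beta_\nu(t)-a$, which precedes $t$.

Add the singletons $t-T,\dots,t$, and treat negative positions as blank. This covers $[0,t]$ by a fixed ordered list of $(T+1)(\lambda+1)$ consecutive intervals. The entry with $a=T+1$ is empty when $\mathrm{bit}_\nu(t)=0$.

Suppose that $t$ has label $p$. In one layer it learns which factors of $p$ occur in each interval of the list. For a block, it tests for a final record with label $p$ whose table reports the factor in the whole block. If no record there has label $p$, then the block contains no letter of $p$, and the negative answer is correct. For a singleton, it reads the label and role bits.

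Two layers then compute the single-letter bits for all windows of the list. Next, $r$ applications of Lemma A.4 take $2r$ layers and give $\mathbf 1\{p\sqsubseteq\mathbf s_{[0,t]}\}$.

*e) Output and size.* The last layer has one gate for each $p\in\mathcal S$. The gate checks that $x_t$ is the last letter of $p$, which forces the label of $t$ to be $p$. It also checks the bit just computed, and it adds $\varphi(p)$. The same layer erases the work vector. This gives (1) with

$$
1+3T+1+2+2r+1=8r+8
$$

layers.

Since $r\le\lceil\log_2\eta\rceil$, each color uses $(\eta\lambda)^{O(1)}\log(2N)$ coordinates. Every counter is at most $(\eta\lambda)^{O(b)}$. Apart from the $N$ output gates, each color therefore uses $(\eta\lambda)^{O(b)}\log(2N)$ tests and gates per layer, including erasure. Multiplying by the number of colors and using $b\le2\eta^{1/r}$ proves the theorem. ∎

### A.5 Other Results

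**Proof of Proposition 4.1.** Let the word be $abc\#$, and put $m=\lfloor(n-2)/2\rfloor$. For $X\subseteq\{1,\dots,m\}$ and $1\le i\le m$, form an input with

- $b$ at the positions $2j-1$ for $j\in X$;
- $a$ at position $2i-2$ and $c$ at position $2i$;
- $\#$ everywhere else, including the last position.

The word occurs exactly when $i\in X$. Choose $w$ orthogonal to $\varphi(\#)$ with $\langle w,\varphi(abc\#)\rangle>0$. Then $\langle w,\phi_{n-1}\rangle>0$ exactly when $i\in X$.

At the last position, the numerator and denominator of each head are sums of two parts. The part from positions $1,3,\dots,2m-1$ depends only on $X$, and the other part depends only on $i$. Regard the first parts as $P=H(d+1)$ real variables.

Multiply each neuron input by the product of the $H$ positive denominators. Over all $i$, this gives $md_f$ polynomials of degree at most $H$. Once their signs are fixed, the signs of the $m$ outputs are those of $m$ further polynomials of degree at most $H$.

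Warren's bound states that $k\ge P$ polynomials of degree at most $H$ in $P$ variables realize at most $(8eHk/P)^P$ sign vectors in $\{-,0,+\}^k$ (see Goldberg and Jerrum, 1995). Hence either $P>m$ or $2^m\le(8eHmd_f)^{2P}$. Both cases give the result. ∎

**Proof of Proposition 4.2.** In $L$-sequential function composition, the prompt lists tables $z_L,\dots,z_1$, with one token per entry. It then gives a value $z_0$ and a query $w=(w_1,\dots,w_{L-1})$, with one token each. The answer is $i_L$, where

$$
i_1=z_1(z_0),\qquad i_{\ell+1}=z_{\ell+1}(w_\ell,i_\ell).
$$

Chen, Peng and Wu (2024, Theorem 1.1 and Definition 2.1) prove the following for each fixed $L$ and their unbounded family of prompt lengths $n$. No $L$-layer decoder with $Hd\beta\le n^{2^{-4L}}$ solves this task, even with arbitrary position-wise functions as feed-forward blocks. They prove the bound for protocols in which each player keeps its own earlier information, so it also covers residual connections and a fixed start token.

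Tag each table token with its table and argument. The vocabulary then has size $n^{O(1)}$. Let $\mathcal S$ contain every word

$$
(\text{entry of }z_L,\ \dots,\ \text{entry of }z_1,\ z_0,\ w)
$$

whose arguments and values obey the recursion above. These words have length $L+2$, and $\Omega_L(n)\le N\le n^{O(L)}$.

Exactly one dictionary word occurs in each valid prompt, and it determines the answer. Any three vectors of a weak embedding are linearly independent, because their Gram matrix is strictly diagonally dominant. So the last feature, together with $w$, determines that word. The decoding can be absorbed into the last position-wise function. Therefore $Hd\beta>n^{2^{-4L}}\ge N^c$ for some $c=c(L)>0$. ∎

**Proof of Proposition 4.3.** Assume that negations occur only at the leaves. We build a sequence of nondecreasing maps $\mathbb Z\to\mathbb Z$. Each map moves every integer by at most $1$ and depends on at most one variable. Their composition will send each $v\ne0$ to $v+\operatorname{sgn}v$. It will send $0$ to $+1$ if the formula is true and to $-1$ otherwise.

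A leaf needs one map. For $F\wedge G$, perform these steps in order:

1. Apply the sequence for $F$.
2. Subtract $1$ from every positive integer.
3. Apply the sequence for $G$.
4. Add $1$ to every integer $\le-2$.

A positive $v$ ends at $v+1$, and a negative $v$ ends at $v-1$. The point $0$ ends at $-1$ if $F$ is false, and otherwise at the value of $G$. Disjunction is the mirror image. The sequence has length $\tau=3m-2$.

Encode the value $v$ after $i$ maps, where $|v|\le i$, by the state $i^2+i+v$. The $i$-th map induces a nondecreasing function $f$ from the states at time $i-1$ to the larger states at time $i$.

For each $i$ in turn, go through the states $u$ at time $i-1$ in decreasing order. For each one, write the run of tokens $u+1,\dots,f(u)$, padded with a filler token to length $2i+1$.

Match this text greedily against $1,2,3,\dots$. Suppose that $u_0$ letters are matched when the runs for $f$ begin. Runs with $u>u_0$ do not contain $u_0+1$. The run for $u_0$ advances the match to $f(u_0)$. By monotonicity, runs with $u<u_0$ contain no letter above $f(u_0)$.

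The final number of matched letters is therefore $\tau^2+\tau\pm1$, according to the value of the formula. Append $\#$ to the text and take $p=(1,2,\dots,\tau^2+\tau,\#)$. ∎

**Proof of Corollary 4.4.** Run Lemma A.5 on $[0,2^\lambda)$ with every position as a worker. The role bits and each round have constant-depth circuits. This gives depth $O(r)$ and size $n^{O(1)}(\eta\lambda)^{O(\eta^{1/r})}$. If $\eta\le\lambda^c$, then $r=\min(\lceil2c\rceil,\lceil\log_2\eta\rceil)$ makes the size polynomial.

Conversely, fix the word to $1^\eta$ and fix all but $2\eta$ letters of the text to $0$. What remains is majority on $2\eta$ bits. At constant depth $D$, this requires size $\exp(\eta^{\Omega(1/D)})$ (Håstad, 1986). Size polynomial in $n$ therefore forces $\eta\le(\log n)^{O(1)}$. ∎
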